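# Barely Random Algorithms Are Nearly Optimal for Removable Online Knapsack: Proportional Profits, Unit Profits, and the Sum over Many Bins

Claude

*Autonomous unpublished manuscript*

**Keywords** online algorithms · competitive analysis · online knapsack · barely random algorithms

**Abstract** In the removable online knapsack problem, items arrive one at a time and are packed into $k$ unit bins, from which they may later be discarded. The objective is either the sum or the maximum of the bins' profits. Cygan, Jeż and Sgall asked how *barely random* algorithms, whose number of random bits does not depend on the input, compare with unrestricted randomized algorithms.

We prove that, against an oblivious adversary, barely random algorithms come within a factor $1+\varepsilon$ of the optimal randomized ratio. This holds for every $k$ and both objectives if profits are proportional, if they are unit, if densities lie in a known range, or if sizes have a known positive lower bound. For arbitrary sizes and profits, it holds under the sum objective once $k$ is large in terms of $\varepsilon$. In all these settings the number of bits can be chosen independently of $k$, and no extra capacity is used. In the four restricted settings, the optimal ratio for a given $k$ is also computable to any precision. Finally, many bins cannot replace the random bits: for unit profits and sizes above $1/3$, a constant number of bits beats every deterministic algorithm for all large $k$.

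## 1 Introduction

We consider the online multiple knapsack problem with removals, as formulated by Cygan, Jeż and Sgall [9]. There are $k$ bins of capacity 1, and items with real sizes and profits arrive one by one. In each step the algorithm may discard any items it holds and may put the new item into one bin. An item never changes its bin, and a rejected or discarded item is lost. The *sum*-objective is the total profit in all bins, and the *max*-objective is the profit of the best bin. An instance is *proportional* if profits equal sizes, and *unit* if all profits are 1.

Randomization is known to help in this problem, but the optimal randomized ratios are mostly unknown. The randomized algorithms of [9] are all *barely random*: they choose at the start among a few deterministic algorithms. That article ends by asking how the power of such algorithms relates to that of unrestricted ones. We address this question without determining the ratios, by transforming an arbitrary randomized algorithm into a barely random one.

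The usual way to save random bits is to sample a few seeds and take a union bound over all inputs [17]. Two things prevent this here. First, sizes cannot be rounded, since an arbitrarily small change decides whether two items fit together. Second, there is no evident bound on the number of relevant items, since the adversary may keep issuing slightly smaller copies of earlier ones. An adversary facing finitely many deterministic algorithms can simulate all of them, and has unlimited time to steer them into a bad joint position.

### 1.1 Previous and Related Results

#### 1.1.1 *Max*-objective

For proportional instances, Iwama and Taketomi [15] found the optimal deterministic ratios: about 1.618 for one bin and about 1.38 for more bins. For one bin, Han, Kawase and Makino [14] gave a randomized $10/7$-competitive algorithm, and Gehnen et al. [12] proved a lower bound of about 1.27. For general instances and one bin, no deterministic algorithm is competitive, one random bit gives ratio 2, and $1+1/e$ is a lower bound [9,14]. The unit case has a 1-competitive deterministic algorithm [9].

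#### 1.1.2 *Sum*-objective

Cygan et al. [9] obtained ratios 3, 1.6 and 1.5 for general, proportional and unit instances. Randomized lower bounds of $6/5$ for the proportional case [3] and $7/6$ for the unit case [2] are known. Balogh et al. [3] proved a deterministic lower bound of about 1.2287 for both cases and large $k$. Without removals, the proportional case has ratio $1+\ln 2$ in the limit, and a deterministic algorithm attains it [4,9].

#### 1.1.3 Bounded randomness and computed ratios

Barely random algorithms were introduced by Reingold, Westbrook and Sleator [18]. For one bin without removals, a single bit is optimal in the proportional case [7], whereas further bits help if items may be packed repeatedly [6]. With removals, a constant number of *advice* bits gives ratio $1+\varepsilon$ for one bin [5]. Advice selects the best of several algorithms, so that result does not control their average.

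The closest earlier result is due to Cosson and Massoulié [8]. They show that for metrical task systems on $n$ points, $n^2/\varepsilon$ seeds suffice to come within a factor $1+\varepsilon$ of any randomized algorithm. There the state space is finite and every move is available at a price. In our problem the states form a continuum and removals are irreversible.

Günther et al. [13] introduced schemes that approximate an optimal competitive ratio, for scheduling problems. Lhomme et al. [16] proved a related convergence result for randomized bin stretching. Both works round the sizes of the input.

### 1.2 Our Results

Table 1 lists the settings in which we obtain barely random algorithms within a factor $1+\varepsilon$ of the optimal randomized ratio. All ratios are strict, and the adversary is oblivious.

| case | obj | bits for a given $k$ | bound independent of $k$ |
|---|---|---|---|
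| proportional | sum, max | $\mathrm{poly}(k/\varepsilon)$ (T3) | yes (T6) |
| densities in $[1,\theta]$ | sum, max | $\mathrm{poly}(k\theta/\varepsilon)$ (T3) | yes (T6) |
| unit | sum | $O(k\varepsilon^{-2}\log(k/\varepsilon))$ (T2) | yes (T6) |
| general, sizes $\ge\delta$ | sum, max | $O\big(\frac k\delta\log\frac{k}{\delta\varepsilon}\big)$ (T1) | yes (T6) |
| general, $k\ge k_1(\varepsilon)$ | sum | a function of $\varepsilon$ (T5) | yes (T5) |

**Table 1** Numbers of random bits that suffice; T refers to a theorem. The parameters $\theta$ and $\delta$ are known to the algorithm. The bounds independent of $k$ may depend on them, and are not explicit.

Three further results accompany these.

- In the first four rows, the optimal randomized ratio for a given $k$ can be computed to any precision (Theorem 4). The computation is far too large to yield new numerical bounds.
- Under the *sum*-objective, the optimal randomized ratio converges as $k\to\infty$, also for unrestricted instances (Theorem 5).
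- For unit profits, sizes above $1/3$, the *sum*-objective and all large $k$, a constant number of bits gives ratio 1.21, which no deterministic algorithm attains (Theorem 7).

We do not settle unrestricted general instances under the *max*-objective, or under the *sum*-objective with few bins.

The proof for fixed $k$ has three steps. We first divert a few items from the given algorithm and use them to replace old items in its bins. This makes the state space finite. We then follow the algorithm's distribution by finitely many tokens, with an error that does not grow over time. Finally, we erase loops from the history, which shows that only short instances matter. To remove the dependence on $k$, we use an expander to divide the input among groups of bins of constant size.

## 2 Preliminaries

An item $e$ has size $s_e\in(0,1]$, profit $p_e>0$ and *density* $p_e/s_e$. The *value* of a packing is given by the objective under consideration. We write $\mathrm{OPT}_k(\sigma)$, or just $\mathrm{OPT}$, for the optimal value of an instance $\sigma$ with $k$ bins. Statements that name no objective hold for both.

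A *class* is a set of instances closed under taking subsequences. We write $\mathscr U$ for the unit instances and $\mathscr D_\theta$ for the instances with densities in $[1,\theta]$. Thus $\mathscr D_1$ is the proportional case. An instance is *$K$-bounded* if no packing of its items into $k$ bins has more than $K$ items.

A randomized algorithm draws each step from a distribution that depends on the input and its own steps so far. A *$b$-bit algorithm* runs one of $2^b$ deterministic algorithms, chosen uniformly.

It is convenient to work with reciprocal ratios. An algorithm has *guarantee* $c$ on a class $\mathscr C$ if its expected value is at least $c\cdot\mathrm{OPT}$ on every instance of $\mathscr C$. Let $c_k(\mathscr C)$ be the supremum of the guarantees of randomized $k$-bin algorithms. Let $c_k^n(\mathscr C)\ge c_k(\mathscr C)$ be the same quantity for instances with at most $n$ items. By [9], $c_k(\mathscr C)\ge1/3$. Hence losing $\varepsilon$ in the guarantee costs a factor $1+O(\varepsilon)$ in the ratio.

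Throughout, $\varepsilon\le 1/4$ is a power of two, and $O(\varepsilon)$ hides only absolute constants. We rescale $\varepsilon$ at the end of a proof without comment.

### 2.1 Labels and stand-ins

In a *labelled instance* every item arrives with a label. Items with the same label must have non-increasing sizes, and any two of their profits must be within a factor $1+\varepsilon$. The last item of each label is *current*. Let $\mathrm{CUR}$ be the optimal value of the current items. An algorithm has *labelled guarantee* $c$ if its expected value is at least $c\cdot\mathrm{CUR}$.

An item can *stand in* for any item of the same label that is at least as large. A packing $X$ *covers* a packing $Y$ if it arises from $Y$ by replacing each item with a stand-in. Covering is transitive, and the value of $X$ is at least that of $Y$ divided by $1+\varepsilon$. An algorithm holding $X$ can *copy* any step made from $Y$: it removes the corresponding stand-ins and treats the new item in the same way. This preserves covering.

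Labels are produced by keeping the smallest items of each approximate profit, an idea also used in [5]. The *profit classes* are the intervals $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$ for $i\in\mathbb Z$.

**Algorithm FILTER:** Each profit class has $K$ labels, which go to its first $K$ items. A later item is compared with the largest current item of its class. If it is smaller, it receives that item's label. Otherwise it is rejected.

**Lemma 1** *On a $K$-bounded instance, FILTER produces a labelled instance whose value $\mathrm{CUR}$ is at least $1/(1+\varepsilon)$ times the original optimum.*

*Proof* The current items of a profit class are its $K$ smallest items, or all of them if there are fewer. In an optimal packing, replace the $i$-th smallest packed item of each class by the $i$-th smallest current item of that class. □

**Lemma 2** *Let $K$ be a power of two, let $\mathscr C$ be a class of $K$-bounded instances, and let $N=2K^2/\varepsilon^2$. Suppose that a $b$-bit algorithm has labelled guarantee $c$ on the labelled instances from $\mathscr C$ with $N$ labels. Then some algorithm with $b+\log_2(K/\varepsilon)$ bits has guarantee $c-3\varepsilon$ on $\mathscr C$.*

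*Proof* Let $J=K/\varepsilon$ and choose $\rho\in\mathbb Z_J$ uniformly. Let $P$ be the largest profit seen so far. The *epoch* is the integer $j\equiv\rho\pmod J$ with $2^j\le P<2^{j+J}$. When an item changes the epoch, empty the bins and restart with that item.

In epoch $j$, reject items of profit below $2^j$, and pass the others through FILTER to the given algorithm. They lie in at most $J/\varepsilon+2\le2J/\varepsilon$ profit classes, so $N$ labels suffice. All epochs use the same $b$ bits.

Let $j$ and $P$ have their final values. Every item of profit at least $2^j$ arrives in the last epoch. The other items contribute at most $K2^j$ to the optimum, and
$$\mathbb E[K2^j]\le \frac KJ\sum_{i:\,2^i\le P}2^i\le2\varepsilon P\le2\varepsilon\,\mathrm{OPT}.$$
Lemma 1 completes the proof. □

## 3 A fixed number of bins

### 3.1 Bounded case

In this subsection, $K\ge k$ is a power of two and $\mathscr C$ is a class of $K$-bounded instances. All labelled instances come from $\mathscr C$ and use $N=2K^2/\varepsilon^2$ labels.

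#### 3.1.1 Holding recent items only

An algorithm may keep a very old item in one bin while it uses all newer items of that label in another bin. Its packings then have no finite description that determines which steps are possible. We first remove this behaviour.

Let $A$ be a randomized algorithm, and put $Q=NK/\varepsilon$ and $D=2Q$.

**Algorithm REFRESH:** Choose $\rho\in\mathbb Z_Q$ uniformly. The $i$-th item of a label is *withheld* if $(i-\rho)\bmod Q<K$. A withheld item replaces the oldest held item of its label, and is rejected if there is none. Every other item is passed to $A$, and the step of $A$ is copied.

**Lemma 3** *If $A$ has guarantee $c$ on the instances of $\mathscr C$ with at most $n$ items, then REFRESH has labelled guarantee $c-2\varepsilon$ on labelled instances with at most $n$ items. Every item it holds is among the last $D$ items of its label.*

*Proof* The packing of REFRESH always covers that of $A$. The last item of a given label is withheld with probability $K/Q=\varepsilon/N$. So with probability at least $1-\varepsilon$, the subsequence given to $A$ contains all current items, and then its optimum is at least $\mathrm{CUR}$. This subsequence is independent of the random choices of $A$. The labelled guarantee is therefore at least $c(1-\varepsilon)/(1+\varepsilon)\ge c-2\varepsilon$.

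At most $K$ items are held at any time. Hence a run of $K$ consecutive withheld items of one label displaces all earlier items of that label. Any $D$ consecutive items of a label contain such a run. □

#### 3.1.2 Replacing probabilities by tokens

The next lemma does not refer to packing. Tracking a distribution by a team with uniform padding is also the approach of [8]. The invariant on subsets is of the kind used to prove stability of adversarial load balancing [1].

**Lemma 4** *Let $\Omega$ be a set of $S$ states. Let $M$ tokens start in one state, on which a distribution $\mu_0$ is concentrated. In step $t$, a digraph $E_t$ on $\Omega$ and a distribution $\mu_t$ are revealed, such that $\mu_t(U)\ge\mu_{t-1}(U)$ whenever no arc of $E_t$ leaves $U$. There is a deterministic online rule that moves each token along a possibly empty path of $E_t$, so that the numbers $r_t(u)$ of tokens in the states always satisfy*
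$$\sum_{u\in\Omega}\big(M\mu_t(u)-r_t(u)\big)^+\le S^2 .$$

*Proof* Add $S$ dummy tokens to every state. Let $\nu_t(u)$ count all tokens in $u$, and put $x_t(u)=\nu_t(u)-S-M\mu_t(u)$. These numbers sum to zero. We maintain
$$x_t(U)\le f(|U|)\quad\text{for all }U\subseteq\Omega,\qquad\text{where } f(j)=j(S-j)/2. \tag{1}$$
This holds for $t=0$.

In step $t$, choose a non-negative integer flow on $E_t$ such that the resulting integer vector $\nu_t$ minimizes $\sum_u x_t(u)^2$. For the moment we allow negative entries in $\nu_t$. A minimizer exists, because only finitely many integer vectors give a sum below any fixed bound. Changing the flow on one arc by one unit shows that:

(a) every arc $(u,v)$ has $x_t(u)-x_t(v)\le1$;

(b) every arc $(v,u)$ with positive flow has $x_t(u)-x_t(v)\le1$.

Suppose that (1) fails. Let $U$ be an inclusion-minimal maximizer of $x_t(U)-f(|U|)$, and let $j=|U|$. Then $0<j<S$. For $u\in U$ and $v\notin U$, comparing $U$ with $U\setminus\{u\}$ and $U\cup\{v\}$ gives
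$$x_t(u)>f(j)-f(j-1)=\frac{S-2j+1}2,\qquad x_t(v)\le f(j+1)-f(j)=\frac{S-2j-1}2 .$$
Thus $x_t(u)-x_t(v)>1$. By (a), no arc leaves $U$, so $\mu_t(U)\ge\mu_{t-1}(U)$. By (b), no flow enters $U$ either, so $\nu_t(U)=\nu_{t-1}(U)$. Hence $x_t(U)\le x_{t-1}(U)\le f(j)$, a contradiction.

Applying (1) to $\Omega\setminus\{u\}$ gives $x_t(u)\ge-(S-1)/2$, and so $\nu_t(u)\ge M\mu_t(u)\ge0$. Decompose the flow into cycles, which we ignore, and paths from states that lose tokens to states that gain them. At most $\nu_{t-1}(u)$ paths start in $u$, so each path can be given its own token.

Finally, $M\mu_t(u)-r_t(u)$ is at most the number of dummy tokens in $u$, and there are $S^2$ dummy tokens in total. □

**Lemma 5** *There is a power of two $M=2^{O(K\log(K/\varepsilon))}$, independent of $n$, with the following property. Under the assumption of Lemma 3, a uniform choice among some $M$ deterministic algorithms has labelled guarantee $c-3\varepsilon$ on labelled instances with at most $n$ items.*

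*Proof* The $i$-th item of label $a$ *occupies the slot* $(a,\,i\bmod D)$ until the next item of that slot arrives. A *state* is a set of at most $K$ pairs (slot, bin), with distinct slots. There are $S\le(1+KND)^K$ states. At a given time, a state is *feasible* if its slots are occupied and the occupants fit into the indicated bins.

By Lemma 3, the packing of REFRESH is always a feasible state. Let $\mu_t$ be its distribution after $t$ items. This distribution is determined by those items.

Suppose that item $t$ arrives in slot $z$. Put an arc $(u,v)$ into $E_t$ if $v$ is now feasible and every pair of $v$ not involving $z$ belongs to $u$. This relation is transitive, and REFRESH moves along it. So Lemma 4 applies.

Each token defines a legal deterministic algorithm. To follow an arc, it removes the former occupant of $z$ and any other unwanted items, and places the new item as $v$ prescribes. A longer path amounts to a single arc by transitivity. A token can also stay in its state: if the state uses $z$, the new occupant is no larger than the former one and replaces it.

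Every packing has value at most $K(1+\varepsilon)\,\mathrm{CUR}\le 2K\cdot\mathrm{CUR}$. By Lemma 4, the average value of the tokens is at most $(S^2/M)\cdot2K\cdot\mathrm{CUR}$ below the expected value of REFRESH. It suffices to take $M\ge2KS^2/\varepsilon$. □

Lemmas 2, 3 and 5 also hold with $n=\infty$, and already give a nearly optimal barely random algorithm. The next step shows that it is enough to start from an algorithm for short instances.

#### 3.1.3 Shortening the history

Let $B_1,\dots,B_M$ be deterministic algorithms for labelled instances. The *signature* of an instance records, for every $j$, bin and label, how many items of that label $B_j$ finally holds in that bin. There are at most $Z=(1+KN)^{KM}$ signatures. We use the following observation.

($*$) If $H$ is a prefix of $H'$ with the same signature, then the packing of each $B_j$ after $H'$ covers its packing after $H$.

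Indeed, an item of $H$ that is held after $H'$ was in the same bin after $H$, and stands in for itself. Every other item held after $H'$ arrived later than $H$, so it can stand in for any item of $H$ with its label.

By ($*$), we may forget the part of the history between $H$ and $H'$. The risk is that a forgotten item is still current when the input ends. To control this, we divide the input into nested *pieces*.

The whole input is the piece of level $N$. A piece of level $h\ge2$ is cut from left to right into *children* of level $h-1$, each as long as possible subject to containing at most $h-1$ labels. The children of a piece of level 1 are its single items. A cut is recognized when the first item after it arrives.

Put $L=N^2/\varepsilon$ and $n=((Z+1)L)^N$.

**Algorithm REWIND:** Choose $\rho\in\mathbb Z_L$ and $j\in\{1,\dots,M\}$ uniformly. Maintain a subsequence $H$ of the input, called the *history*. Each piece has a list of *marks*, which are prefixes of $H$. The history and the lists start empty. When an item $e$ arrives:

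1. If $e$ begins child $i+1$ of a piece $\Pi$, where $i\ge1$ and $i\equiv\rho\pmod L$, then *check* $\Pi$ as follows. If a mark of $\Pi$ has the same signature as $H$, truncate $H$ to that mark and delete the later marks of $\Pi$. Otherwise add $H$ as a mark of $\Pi$.
2. Append $e$ to $H$, and copy the step that $B_j$ makes on the last item of $H$.

**Lemma 6** *If a uniform choice among $B_1,\dots,B_M$ has labelled guarantee $c$ on labelled instances with at most $n$ items, then REWIND has labelled guarantee $c-2\varepsilon$ on all labelled instances.*

*Proof* A check of $\Pi$ deletes only items of $\Pi$, and no ancestor of $\Pi$ is checked between two items of $\Pi$. So the marks on the list of $\Pi$ remain prefixes of $H$ while $\Pi$ lasts.

These marks have distinct signatures. They therefore cut the surviving items of $\Pi$ into at most $Z+1$ parts, and each part comes from at most $L$ children. By induction, a piece of level $h$ contributes at most $((Z+1)L)^h$ items to $H$. Thus $H$ is always a labelled instance from $\mathscr C$ with at most $n$ items. By ($*$), the real packing always covers the packing of $B_j$ after $H$.

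Let $e$ be current at the end of the input. Consider a piece $\Pi$ of level $h$ that has $e$ in its $i$-th child. If $h=1$, there is no later child, so no check of $\Pi$ deletes $e$. If $h\ge2$, there is no child $i+2$. Otherwise child $i+1$ and the item following it would contain $h$ labels, hence all labels of $\Pi$, including that of $e$.

So $\Pi$ can delete $e$ only at the cut after child $i$. The pieces do not depend on $\rho$, and a check occurs at that cut with probability $1/L$. Summing over levels and labels, the final history contains all current items with probability at least $1-N^2/L=1-\varepsilon$. In that event it has the same value $\mathrm{CUR}$ as the input. Since $H$ does not depend on $j$, the labelled guarantee is at least $c(1-\varepsilon)/(1+\varepsilon)$. □

**Theorem 1** *Given $K\ge k$ and $\varepsilon$, one can compute $b=O(K\log(K/\varepsilon))$ and $n$ such that, for every class $\mathscr C$ of $K$-bounded instances, some $b$-bit algorithm has guarantee*
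$$c_k^n(\mathscr C)-\varepsilon\ \ge\ c_k(\mathscr C)-\varepsilon$$
*on all of $\mathscr C$. In particular, this applies with $K=\lceil k/\delta\rceil$ if all sizes are at least $\delta$.*

*Proof* Round $K$ up to a power of two. Fix $M$ as in Lemma 5, and then $n$ as in Lemma 6. This order is possible because $M$ does not depend on $n$. Take an algorithm with guarantee $c_k^n(\mathscr C)-\varepsilon$ on instances with at most $n$ items, and apply Lemmas 5, 6 and 2 in turn. The total loss is $9\varepsilon$, and the number of bits is $\log_2(MLK/\varepsilon)$. □

### 3.2 Unit case

Only the *sum*-objective is of interest here. We use the greedy rule analysed in [9, Theorem 3], started from an arbitrary packing. It puts a new item into a bin where it fits. If there is none, it discards the largest among the held items and the new one, and the new item takes the vacated place, if any.

**Lemma 7** *Under the sum-objective, a $b$-bit algorithm $B$ with guarantee $c$ on the $(k/\varepsilon^2)$-bounded unit instances yields a $b$-bit algorithm with guarantee $c-2\varepsilon$ on $\mathscr U$.*

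*Proof* Run $B$ until the optimum of the input so far reaches $k/\varepsilon$, and then continue greedily. We may assume that the switch happens. Let $I$ consist of the items held at the switch and all later items.

The greedy rule ends with at least $\mathrm{OPT}(I)-k$ items. This is clear if it discards nothing. Otherwise, let $s$ be the smallest size it has discarded. By induction over the steps, all held items have size at most $s$, and every bin has free space less than $s$. So the held items are the smallest ones in $I$, and adding $k$ more would exceed the total capacity.

If $\mathrm{OPT}\le k/\varepsilon^2$, then $B$ could have been run to the end, and its final packing would use only items of $I$. We therefore lose at most $k\le\varepsilon\,\mathrm{OPT}$ relative to $B$. If $\mathrm{OPT}>k/\varepsilon^2$, we hold at least $\mathrm{OPT}-k/\varepsilon-k\ge(1-2\varepsilon)\mathrm{OPT}$ items. □

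Together with Theorem 1, this gives the following.

**Theorem 2** *Under the sum-objective, given $k$ and $\varepsilon$, one can compute $b=O(k\varepsilon^{-2}\log(k/\varepsilon))$ and $n$ such that some $b$-bit algorithm has guarantee $c_k^n(\mathscr U)-\varepsilon$ on $\mathscr U$.*

### 3.3 Proportional case and bounded densities

We collect small items into artificial ones. *Density class* $i$ consists of the items with density in $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. The following procedure has a parameter $w\le 1$, which may change over time, and produces a *virtual instance* for an algorithm $B$.

**Algorithm CONTAINERS:** An item is *small* if its size is below $\varepsilon w$ when it arrives. Other items are passed to $B$ unchanged. A *container* of class $i$ is a virtual item of size $w$ and density $(1+\varepsilon)^i$.

A small item is assigned to the open container of its class. If it does not fit there, that container is closed and called *finished*. Whenever the item has no open container, a new one is opened for it and passed to $B$. The item is placed where $B$ holds its container, and is rejected if $B$ does not hold it. Removing a container removes its contents. When $w$ changes, all open containers are closed without being finished.

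**Lemma 8** *Let $\Phi$ be the total profit of the unfinished containers.*

(i) *The real value is at least $1-\varepsilon$ times the value of $B$, minus $\Phi$.*

(ii) *There are a packing of the virtual instance and at most $k$ further containers such that the value of the packing plus the profit of these containers is at least $\mathrm{OPT}/(1+\varepsilon)$.*

*Proof* At least a $1-\varepsilon$ fraction of a finished container is filled, with items at least as dense as the container. This gives (i).

For (ii), take an optimal packing, using a single bin under the *max*-objective. Remove its small items, and let $V$ be their total size. In each density class, the containers have at least as much volume as the small items. Hence the densest volume $V$ of containers carries at least $1/(1+\varepsilon)$ of the removed profit. Lay out this volume consecutively in the vacated space, bin after bin. At most $k$ containers are cut. □

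**Theorem 3** *Given $k$, $\varepsilon$ and a rational $\theta\ge1$, one can compute $b=\mathrm{poly}(k\theta/\varepsilon)$ and $n$ such that some $b$-bit algorithm has guarantee $c_k^n(\mathscr D_\theta)-\varepsilon$ on $\mathscr D_\theta$. Such $b$ and $n$ also exist for every real $\theta\ge1$.*

*Proof* Let $J$ be the smallest power of two with $J\ge\theta/\varepsilon$, and let $\gamma=\varepsilon^2/(k\theta)$. Choose $\tau$ uniformly from $\{2^{-1},\dots,2^{-J}\}$. While the total size of the input is at most $\tau$, put every item into the first bin, which is optimal.

At the first item that makes the total size exceed $\tau$, empty the bin and start CONTAINERS with that item. Use $w=\gamma W$, where $W$ is the largest power of two that exceeds neither 1 nor the total size of the input so far.

We claim that the virtual instance is $K$-bounded for some $K=\mathrm{poly}(k\theta/\varepsilon)$. Virtual items issued while $W=1$ have size at least $\varepsilon\gamma$, so a packing holds at most $k/(\varepsilon\gamma)$ of them. At most $J$ smaller values of $W$ are used. For each of them, the real items have total size below $2W$. They give rise to $O(1/(\varepsilon\gamma))$ virtual items, plus one unfinished container per density class. This proves the claim.

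The virtual instance also belongs to $\mathscr D_\theta$. Let $B$ be the algorithm of Theorem 1 for the $K$-bounded instances of $\mathscr D_\theta$. Its guarantee is at least $c_k^n(\mathscr D_\theta)-\varepsilon$.

It remains to bound the losses. Let $W$ have its final value. One bin can be filled to at least $W/2$, so $\mathrm{OPT}\ge W/2$.

- The first bin is emptied only if $\tau\le W$. The expected profit lost in this way is at most $(\theta/J)\cdot2W\le4\varepsilon\,\mathrm{OPT}$.
- Summing geometric series over the density classes and the values of $W$ gives $\Phi\le2\gamma W\cdot\theta(1+\varepsilon)/\varepsilon\le8\varepsilon\,\mathrm{OPT}$.
- The $k$ containers in Lemma 8(ii) have profit at most $k\gamma W\theta\le\varepsilon\,\mathrm{OPT}$.

The theorem now follows from Lemma 8. □

### 3.4 Computing the optimal ratio

**Theorem 4** *Let $\mathscr C$ be $\mathscr U$, $\mathscr D_\theta$, or the class of all instances with sizes at least $\delta$, where $\theta\ge1$ and $\delta>0$ are rational. Given $k$ and $\varepsilon$, one can compute $c_k(\mathscr C)$ to within $\varepsilon$. One can also construct a barely random algorithm with guarantee $c_k(\mathscr C)-\varepsilon$ whose steps are computable on rational inputs.*

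*Proof* The unit case under the *max*-objective is trivial. Otherwise, Theorems 1–3 give a computable $n$ with $c_k^n(\mathscr C)-\varepsilon\le c_k(\mathscr C)\le c_k^n(\mathscr C)$.

There are finitely many sequences of decisions on $t$ items. An algorithm with guarantee $c$ on instances with at most $n$ items exists if and only if the following sentence is true:
$$\forall e_1\,\exists q_1\ \cdots\ \forall e_n\,\exists q_n:\ \Psi .$$
Here $e_t$ ranges over the permitted items, and $q_t$ over the distributions on decision sequences of length $t$. The formula $\Psi$ says that each $q_t$ extends $q_{t-1}$, is supported on legal sequences, and has expected value at least $c\cdot\mathrm{OPT}(e_1,\dots,e_t)$.

This is a first-order sentence over the reals, so it is decidable [19]. Binary search on $c$ gives the approximation.

For a rational $c$ that makes the sentence true, quantifier elimination finds in each step an algebraic $q_t$ that keeps the remaining sentence true. All our transformations of this algorithm are effective. In particular, (1) confines the minimization in Lemma 4 to finitely many vectors. □

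## 4 Many bins

We now remove the dependence of the number of bits on $k$. Until Theorem 6 we consider the *sum*-objective. By keeping the best bins of a packing, we have $\mathrm{OPT}_{k'}\ge(k'/k)\mathrm{OPT}_k$ for $k'\le k$.

### 4.1 Splitting the input

We divide the bins into groups of a constant size $\ell$. Sending each item to an independently chosen group would use too many bits. Instead, the group of an item is determined by its label.

We need the following consequence of Friedman's theorem [11]. For every $\lambda>0$ there is a power of two $r$ such that, for all sufficiently large $G$, there are $r$ permutation matrices of order $G$ whose average $\bar P$ satisfies
$$\|\bar Py\|_2\le\lambda\|y\|_2\qquad\text{for all vectors $y$ with zero sum.}\tag{2}$$
Indeed, $r/2$ random permutations and their inverses achieve $\lambda=(2\sqrt{r-1}+1)/r$ with probability tending to one.

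**Lemma 9** *Fix $\varepsilon$ and an integer $d\ge1$. For every sufficiently large $\ell$ there is $b$ such that the following holds for all sufficiently large $k$. An online procedure with $b$ random bits divides any $dk$-bounded instance $\sigma$ into $G=\lfloor k/\ell\rfloor$ disjoint subsequences $\sigma_1,\dots,\sigma_G$, rejecting some items, so that*
$$\mathbb E\sum_{g=1}^G\mathrm{OPT}_\ell(\sigma_g)\ge(1-O(\varepsilon))\,\mathrm{OPT}_k(\sigma).$$

*Proof* Let $m=2d\ell$, so that $Gm\ge dk$. Run FILTER with $Gm$ labels per profit class, arranged in $G$ rows and $m$ columns. Take $r$ permutations satisfying (2) with $\lambda^2=1/m$. For each column $j$, choose one of them, $\pi_j$, independently and uniformly. An item whose label lies in row $g$ and column $j$ goes to $\sigma_{\pi_j(g)}$. This uses $m\log_2r$ bits, whatever the value of $k$.

By Lemma 1, some set $X$ of at most $dk$ current items fits into $k$ bins and has profit at least $\mathrm{OPT}_k(\sigma)/(1+\varepsilon)$. The set $X$ does not depend on the random choices.

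*A quota for each group.* We use linear grouping [10], in the analysis only. Sort $X$ by non-increasing size and cut it into blocks $X_1,X_2,\dots$ of $\lceil\varepsilon k\rceil$ items, the last possibly shorter. There are at most $T=d/\varepsilon$ blocks. Round each size up to the largest in its block. The rounded items fit into $k+\lceil\varepsilon k\rceil$ bins, since each block after the first can take the places of its predecessor.

Dividing this packing by $G$ gives a fractional packing of $|X_i|/G$ items of each rounded size. A basic optimal solution of the corresponding linear program uses at most $T$ bin patterns. We round their multiplicities up.

Let $C=C(\varepsilon)$ bound the number of profit classes that meet an interval $[\tau,\tau/\varepsilon)$, and put $h=\lceil C/\varepsilon\rceil$. Define the *quota* of block $i$ as $q_i=\lceil|X_i|/G\rceil+h$. Any set with at most $q_i$ items from each $X_i$ fits into
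$$\frac{k+\lceil\varepsilon k\rceil}{G}+T+Th\le(1+O(\varepsilon))\,\ell$$
bins, provided that $\ell\ge T(h+1)/\varepsilon$ and $k$ is large. Its best $\ell$ bins keep a $1-O(\varepsilon)$ fraction of its profit.

Let each group keep its $q_i$ most profitable items from each $X_i$, or all of them if it has fewer. It remains to show that little profit is lost.

*Deviations.* Let $Y\subseteq X_i$ have all its profits in an interval $[\tau,\tau/\varepsilon)$. Let $x_j\in\mathbb Z^G$ count, row by row, the items of $Y$ with labels in column $j$. Each label has only one current item, so the entries are at most $C$. Let $y_j$ be $x_j$ with its mean subtracted from every entry. Then $\sum_j\|y_j\|_2^2\le C|Y|$.

Let $P_j$ be the matrix of $\pi_j$. The vector $z=\sum_jP_jy_j$ has entries $z_g=|Y\cap\sigma_g|-|Y|/G$. By independence, (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\|z\|_2^2\le\Big\|\sum_j\bar Py_j\Big\|_2^2+\sum_j\|y_j\|_2^2\le(\lambda^2m+1)\,C|Y|=2C|Y|.$$
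Since $(z_g-h)^+\le z_g^2/(4h)$, we obtain
$$\mathbb E\sum_g\big(|Y\cap\sigma_g|-q_i\big)^+\le\varepsilon|Y|.\tag{3}$$

*Lost profit.* Let $X_i(\tau)$ be the set of items of $X_i$ with profit at least $\tau$. The profit lost from $X_i$ equals
$$\int_0^\infty\sum_g\big(|X_i(\tau)\cap\sigma_g|-q_i\big)^+\,d\tau .$$
Apply (3) to $Y=X_i(\tau)\setminus X_i(\tau/\varepsilon)$. The expected integrand is then at most $\varepsilon|X_i(\tau)|+|X_i(\tau/\varepsilon)|$. Its integral is $2\varepsilon$ times the profit of $X_i$. □

### 4.2 A number of bits independent of $k$

**Theorem 5** *Consider the sum-objective. Let $\mathscr C$ be the class of all instances, $\mathscr D_\theta$, $\mathscr U$, or any class whose sizes are at least some $\delta>0$. Then $c_k(\mathscr C)$ converges as $k\to\infty$. For every $\varepsilon$ there are $b$ and $k_1$ such that, for all $k\ge k_1$, some $b$-bit algorithm has guarantee $c_k(\mathscr C)-\varepsilon$ on $\mathscr C$.*

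*Proof* Let $c^*=\limsup_kc_k(\mathscr C)$. Both claims follow if, for every $\varepsilon$ and all large $k$, we obtain guarantee $c^*-O(\varepsilon)$ with a number of bits independent of $k$.

**Case A.** All sizes are at least $\delta$.

Let $d=\lceil1/\delta\rceil$. Choose $\ell$ large enough for Lemma 9 and such that $c_\ell(\mathscr C)\ge c^*-\varepsilon$. Split the input by Lemma 9, and run the $\ell$-bin algorithm of Theorem 1 on each subsequence. All copies share one seed, independent of the bits used for splitting. Linearity of expectation gives guarantee $c^*-O(\varepsilon)$.

**Case B.** $\mathscr C=\mathscr U$.

Argue as in Case A, with $d=\varepsilon^{-2}$ and the algorithm of Theorem 2. This handles the $(k/\varepsilon^2)$-bounded instances. Lemma 7 extends the result to all of $\mathscr U$.

**Case C.** $\mathscr C$ is $\mathscr D_\theta$ or the class of all instances.

We use CONTAINERS with $w=\varepsilon^2$, so items of size below $\varepsilon^3$ are small. A small item is *early* if the preceding small items of its density class have total size below 1. Thus the early items of a class have total size below 2. Early items bypass CONTAINERS and go to reserved bins. Such an item is kept only while its density is at least $\varepsilon^2\mathrm{OPT}'$, where $\mathrm{OPT}'$ is the optimum of the input so far.

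A constant number of reserved bins suffices. Small items of density above $2\,\mathrm{OPT}'$ have total size below $1/2$, since otherwise one bin of them would beat $\mathrm{OPT}'$. The other kept items lie in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ density classes. So their total size is bounded by an integer $V=V(\varepsilon)$, and among $2V$ reserved bins some bin always has room.

The early items that are not kept have density below $\varepsilon^2\mathrm{OPT}$. A geometric series bounds their total profit by $8\varepsilon\,\mathrm{OPT}$.

All other items go to CONTAINERS. The virtual instance lies in the subclass of $\mathscr C$ with sizes at least $\varepsilon^3$. On the remaining $k-2V$ bins we run the algorithm of Case A for this subclass. Its guarantee is at least $c^*-O(\varepsilon)$.

If density class $i$ has a container, its small items can fill half a bin, so $(1+\varepsilon)^i\le2\,\mathrm{OPT}$. Hence $\Phi\le4\varepsilon\,\mathrm{OPT}$. The $k$ containers in Lemma 8(ii) fit into $\lceil\varepsilon^2k\rceil$ additional bins. Keeping the best $k-2V$ bins shows, for large $k$, that the virtual optimum is at least $1-O(\varepsilon)$ times the $k$-bin optimum of the non-early items.

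Finally, $\mathrm{OPT}$ is at most that optimum plus the profit of the early items. Adding the reserved bins to the bound of Lemma 8(i) gives guarantee $c^*-O(\varepsilon)$. □

**Theorem 6** *Let $\mathscr C$ be $\mathscr D_\theta$, $\mathscr U$, or any class whose sizes are at least some $\delta>0$. Under either objective, for every $\varepsilon$ there is $b$ such that, for every $k\ge1$, some $b$-bit algorithm has guarantee $c_k(\mathscr C)-\varepsilon$ on $\mathscr C$.*

*Proof* Under the *sum*-objective, use Theorem 5 for $k\ge k_1$, and Theorems 1–3 for the finitely many smaller values.

Under the *max*-objective, the unit case is trivial. In the other cases $c_k(\mathscr C)$ is non-decreasing in $k$, because the optimum needs only one bin. Choose $k_1$ with $c_{k_1}(\mathscr C)\ge\sup_kc_k(\mathscr C)-\varepsilon$, and apply Theorem 1 or 3 with $\min\{k,k_1\}$ bins. □

## 5 A note on deterministic algorithms

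One might hope to remove the remaining bits by giving different seeds to different groups of bins. We show that this is impossible in general.

Consider the *sum*-objective and unit instances with all sizes above $1/3$. Balogh et al. [3, Theorem 2.1] prove that every deterministic algorithm has ratio at least $(9+\sqrt{33})/12-o(1)\approx1.2287$ as $k\to\infty$. Their instances use only sizes close to $1/2$, so the bound holds for this class.

Call an item *medium* if its size is at most $1/2$, and *large* otherwise. An item is *lone* if it is alone in its bin. Let $q=\lfloor k/3\rfloor$.

**Algorithm HOSTS:** The first $q$ medium items are *hosts*. The next $2q$ form consecutive pairs, and in each pair a fair coin makes one item a host and the other a *guest*. All later medium items are guests.

1. A host joins a lone large item if it fits with one. Otherwise it takes an empty bin or, failing that, replaces the largest lone large item.
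2. A large item joins a lone host if it fits with one. Otherwise it takes an empty bin. If there is none, it replaces the largest lone large item if it is smaller than that item, and is rejected otherwise.
3. A guest joins the largest lone host. If there is none, it is treated as a large item of size 1.

There are at most $2q<k$ hosts, so an empty bin or a lone large item always exists.

**Theorem 7** *Consider the sum-objective and unit instances with sizes above $1/3$. There is $b$ such that, for all large $k$, some $b$-bit algorithm is $1.21$-competitive, while no deterministic algorithm is $1.228$-competitive.*

*Proof* By Theorem 5 and the bound just cited, it suffices to show that HOSTS is $(6/5+o(1))$-competitive. If there are at most $k$ items, or if a bin stays empty, nothing is discarded. So assume that $\mathrm{OPT}\ge k$ and that all bins are non-empty. Write $\mathrm{ALG}$ for the number of items held.

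Let $m=m_1+m_2+m_3$ be the number of medium items, split according to the three stages of the algorithm. Then $3m_1\le k$ and $m_2\le2m_1$. Let $\nu$ be the number of bins with two items in an optimal packing. We have $\mathrm{OPT}\le k+\nu$ and $\nu\le\min\{k,m\}$.

**Case A.** At most two lone hosts remain.

Then $\mathrm{ALG}\ge k+m_1+m_2/2-3$ and $\nu\le m_1+m_2+2$. Hence
$$6\,\mathrm{ALG}-5\,\mathrm{OPT}\ge k+m_1-2m_2-O(1)\ge-O(1).$$

**Case B.** At least three lone hosts remain.

Let $y$ be the smallest of them. In any time interval after the first stage, hosts outnumber guests by at most two. Consequently, if at some moment after that stage no lone host exceeds a given size, then at most two do so at the end. It follows that every guest found a host, and that every host joined by a guest has size at least $s_y$.

Let $g$ be the number of bins with a host and a large item. Then
$$\mathrm{ALG}\ge k+g+(m_2-1)/2+m_3,$$
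and at most $g$ hosts are smaller than $y$.

Every large item of size at most $1-s_y$ lies in one of these $g$ bins. If it arrived after $y$, it joined a host at once. Suppose it arrived before $y$ and had not been paired when $y$ arrived. Then it was either lone or discarded. In the latter case some lone large item was no larger than it. Either way $y$ would have joined a large item, a contradiction.

Let $\Delta\ge0$ be the largest excess of guests over hosts among the second-stage items below a size threshold, taken over all thresholds. Hoeffding's inequality and a union bound give $\mathbb E\Delta=O(\sqrt{k\log k})$. At most $2g+m_3+\Delta$ medium items are smaller than $y$.

Give weight 1 to each medium item. Give one more unit of weight to each medium item smaller than $y$, and to each large item of size at most $1-s_y$. Any two items that fit together have total weight at least 2. Hence $2\nu\le m+3g+m_3+\Delta$. Doubling this and adding $\nu\le m$ gives $5\nu\le3m+6g+2m_3+2\Delta$. Therefore
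$$6\,\mathrm{ALG}-5\,\mathrm{OPT}\ge k-3m_1+m_3-2\Delta-3\ge-2\Delta-3 .$$

Taking expectations over both cases, and using $\mathrm{OPT}\ge k$, proves the claim. □

## 6 Conclusion and open problems

In the settings of Table 1, barely random and unrestricted randomized algorithms have the same optimal ratio up to an arbitrarily small factor. The question remains open for unrestricted general instances under the *max*-objective, and under the *sum*-objective with few bins. The obstacle is a stream of tiny items whose densities span an unbounded range. Case C of Theorem 5 stores these in separate bins, which is not affordable in the remaining settings.

The bounds in Theorems 5 and 6 are not explicit, because we do not know how fast $c_k$ converges. An effective rate would make them explicit. For a fixed $k$, it is natural to ask whether $O(\log(1/\varepsilon))$ bits suffice, and whether instances of length polynomial in $1/\varepsilon$ determine the ratio to within $\varepsilon$.
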